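\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bR}{\boldsymbol{R}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{Smooth Finite-Dimensional Flows Exactly Reproduce\\
the Separated $k$-Time Laws of Diffusions on the Torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

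\begin{document}
\maketitle

\begin{abstract}
The finite-order statistics of a diffusion on a torus are shown to be exactly those of a smooth autonomous ordinary differential equation in finitely many variables, provided that the observation times are at least a fixed $\delta>0$ apart. The results hold for every Markov process on $\T^m$ with smooth positive transition densities. First, one measure-preserving flow with $m+5$ latent variables, started from one fixed latent law, reproduces the transition semigroup for all initial distributions and all $t\ge\delta$. At least $m$ latent variables are necessary. Second, for every $k\ge2$, a flow on a compact manifold with $k(3m+5)+1$ latent variables reproduces the joint law at all $\delta$-separated $k$-tuples of times, and at least $(k-1)m$ are necessary. This flow is uniquely ergodic, has zero entropy, and amplifies perturbations only polynomially in time. The latent dimensions do not depend on the process or on $\delta$, and the time horizon is unbounded. For elliptic diffusions the restriction $\delta>0$ cannot be removed. The proof writes the joint densities as moments of a smooth random density, generates these moments with polynomial sequences modulo one, and samples the density by smooth transport.
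\end{abstract}

\section{Introduction}
\label{sec:intro}

A latent-variable model treats an observed quantity $x(t)$ as one block of a larger state $\bq=(x,y)$ that obeys
\begin{equation}
\label{eq:ode}
\dot{\bq}=\bR(\bq).
\end{equation}
Randomness enters only through $\bq(0)$. The joint density $f$ then solves the Liouville equation, and the data are its marginals:
\begin{equation}
\label{eq:liouville}
\partial_t f+\nabla\cdot(f\bR)=0,\qquad f_x(x,t)=\int f(x,y,t)\,dy .
\end{equation}
Wang and Jacobs \cite{WJ} infer $\bR$ from such marginals by differentiating along the characteristics of \eqref{eq:liouville}. Their work rests on the premise that an irreversible process, diffusion in particular, becomes deterministic and reversible once enough latent variables are added. They support it with the dilation theorem of Sz.-Nagy \cite{SzNagy} and the Mori--Zwanzig formalism.

The method needs more than these principles supply, namely a smooth vector field in finitely many variables. This raises three questions. Can one such system reproduce a given diffusion exactly, for every initial distribution and over an unbounded horizon? How many latent variables does it need? Must it be chaotic? The last question matters because exponential growth of the sensitivities is the main limitation identified in \cite{WJ}.

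The classical exact dilations are infinite-dimensional. Sz.-Nagy's theorem produces a unitary group on an abstract Hilbert space, and Rota's dilation of Markov operators acts on path space \cite{Rota}. The heat bath of Ford, Kac and Mazur \cite{FKM} requires a limit of infinitely many oscillators. Finite-dimensional chaotic systems generate diffusions in a homogenization limit \cite{MS}, with an error at finite scale separation.

A second line of work matches one-time marginals. The probability-flow equation \cite{Song}, whose well-posedness is analyzed by Cont \cite{Cont}, does so without latent variables. Its vector field depends on time and on the initial distribution, so it does not represent the semigroup, and its two-time laws are singular. Liouville models with a few random coefficients have been used in place of white-noise forcing in particle-laden flow \cite{DJT}. Wang, George and Jacobs \cite{WGJ} fit latent stochastic models to snapshots, and advise checking two-time statistics in addition to marginals.

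The closest results concern processes with a finite alphabet in discrete time. Feller \cite{Feller} gave non-Markovian processes that satisfy the Chapman--Kolmogorov equation. Courbage and Hamdan \cite{CH} gave ergodic examples of zero entropy, and Flaminio \cite{Flaminio} constructed mixing $k$-fold independent processes of zero entropy. These are shift-invariant measures on sequence spaces, and they provide neither a smooth vector field nor a bound on its dimension. To our knowledge, no exact smooth finite-dimensional dilation has been available even for the heat semigroup on the circle.

In this paper the three questions are answered for periodic observed variables. Fix $\delta>0$ and a Markov process on $\T^m$ with smooth positive transition densities, for example an elliptic diffusion with smooth coefficients. Theorem~\ref{thm:semigroup} gives a smooth measure-preserving system \eqref{eq:ode} with $m+5$ latent variables, and a latent law $\nu$, with the following property. For every initial distribution of $x$, with $y(0)\sim\nu$ drawn independently, the marginal in \eqref{eq:liouville} equals the solution of the forward Kolmogorov equation at every $t\ge\delta$. Fewer than $m$ latent variables cannot achieve this.

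Theorem~\ref{thm:ktime} matches the joint law at every $k$-tuple of times with gaps at least $\delta$. It uses $k(3m+5)+1$ latent variables, against a lower bound of $(k-1)m$. The state space is compact, and the derivative of the flow grows at most like $t^{k-1}$. Every single orbit has the separated $k$-time statistics of the stationary process. The stationary statements also cover processes with hidden stochastic components, whose number does not enter the bound. Statistics of bounded order and finite time resolution therefore cannot distinguish such noise from smooth deterministic motion of zero entropy.

Several tools are classical: the $k$-wise independence of random polynomials \cite{Joffe}, skew shifts \cite{Furstenberg}, coupling from the past \cite{PW}, greedy Sidon sequences, and Moser's transport of densities \cite{Moser}. The main new step is Proposition~\ref{prop:field}, which satisfies a continuum of moment conditions exactly with one smooth positive function on a manifold of fixed dimension.

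Section~\ref{sec:forward} sets up the process and the latent dynamics. Section~\ref{sec:inverse} solves the moment problem, and Section~\ref{sec:field} builds the vector fields. Section~\ref{sec:sharp} proves the lower bounds and discusses the consequences for inference.

\section{Forward problem}
\label{sec:forward}

\paragraph{Notation}
We write $\T=\R/\Z$. Smooth means $C^\infty$, and a closed manifold is compact without boundary. The number of observed variables is $m\ge1$, and an integer $k\ge2$ is fixed. The flow of \eqref{eq:ode} is $\Phi_t$, and $x(t)$ is its $\T^m$-component.

\begin{assumption}[Smooth positive transitions]
\label{ass:main}
The state space is $E=\T^m\times E'$, where $E'$ is a closed connected manifold, possibly a point. It carries a smooth product volume of total mass one. The time-homogeneous Markov process $Z_t=(X_t,X'_t)$ on $E$ has transition densities $p_t(z,z')$ that are smooth and strictly positive on $(0,\infty)\times E\times E$.
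\end{assumption}

The process is \emph{fully observed} if $E'$ is a point. Since $p_1$ is bounded below, $Z$ has a unique stationary law, and its density is smooth and positive. Under stationarity, let $F_\ell(\bt,\bx)$ be the joint density of $(X_{t_1},\dots,X_{t_\ell})$, and let $\bar f=F_1$ be the density of $X_t$.

\begin{definition}[Separated times]
Times $t_1<\dots<t_\ell$ are \emph{$\delta$-separated} if $t_{i+1}-t_i\ge\delta$ for every $i$.
\end{definition}

Assumption~\ref{ass:main} is unchanged by a rescaling of time. In the constructions we therefore take $\delta=4$, and \emph{separated} means $4$-separated.

\begin{lemma}[Smooth transport, after Moser \cite{Moser}]
\label{lem:moser}
Let $w_0,w_1$ be smooth positive probability densities on a closed connected Riemannian manifold, depending smoothly on a parameter. There is a diffeomorphism that carries $w_0$ to $w_1$ and depends smoothly on the parameter.
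\end{lemma}

\begin{proof}
Let $U$ be the mean-zero solution of $\Delta U=w_0-w_1$, and put $w_\tau=(1-\tau)w_0+\tau w_1$. The field $V_\tau=\nabla U/w_\tau$ satisfies $\partial_\tau w_\tau+\nabla\cdot(w_\tau V_\tau)=0$. Its time-one map has the required properties.
\end{proof}

The latent dynamics is built from polynomial sequences. A \emph{stream} of slope $\omega\in\R$ is a sequence
\begin{equation}
\label{eq:stream}
P(b)=\omega\binom bk+\sum_{j=0}^{k-1}\theta_j\binom bj \pmod 1,\qquad b\in\Z,\quad \theta\in\T^k .
\end{equation}
An $M$-tuple of streams with fixed slopes is a point $P$ of the torus $\T^{Mk}$. Expectations $\E_P$ refer to the uniform law on this torus. The shift $(SP)(b)=P(b+1)$ acts on each stream by $\theta_j\mapsto\theta_j+\theta_{j+1}$, with $\theta_k:=\omega$, and it preserves the uniform law.

For an integer $L\ge1$, define the closed connected manifold
\begin{equation}
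\label{eq:Y}
Y=(\R\times\T^{Mk})\big/\bigl((s+L,P)\sim(s,S^LP)\bigr),\qquad \dim Y=Mk+1 .
\end{equation}
The flow $\Phi^0_t[s,P]=[s+t,P]$ preserves the volume $\nu_Y$, under which $s\in[0,L)$ and $P$ are independent and uniform. A function $G(s,P)$ descends to $Y$ exactly when $G(s+L,P)=G(s,S^LP)$. We call such a function \emph{$L$-equivariant}.

\begin{lemma}[Properties of streams]
\label{lem:streams}
\leavevmode
\begin{enumerate}
\item[(i)] Under the uniform law, any collection of values $P_i(b)$ that contains at most $k$ values of each stream consists of independent uniform variables.
\item[(ii)] $\|D\Phi^0_t\|\le C(1+|t|)^{k-1}$.
\item[(iii)] Suppose that $1$, the $M$ slopes and the components of $\omega'\in\R^m$ are rationally independent. Then the flow $(v,y)\mapsto(v+t\omega',\Phi^0_ty)$ on $\T^m\times Y$ is uniquely ergodic.
\end{enumerate}
\end{lemma}

\begin{proof}
For distinct integers $b_1,\dots,b_k$, the integer matrix $\bigl(\binom{b_i}{j}\bigr)_{1\le i\le k,\,0\le j<k}$ has a nonzero determinant, proportional to the Vandermonde determinant. It defines a surjective endomorphism of $\T^k$, which preserves the uniform law. This proves (i). Part (ii) follows from $(DS-I)^k=0$.

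For (iii), consider the return map $(v,P)\mapsto(v+L\omega',S^LP)$ to the section $s=0$. After $b$ returns, the coordinate $\theta_j$ of a stream of slope $\omega$ is a polynomial in $b$ of degree $k-j$, with leading coefficient $\omega L^{k-j}/(k-j)!$. The coordinate $v$ is linear in $b$ with coefficient $L\omega'$. Every nontrivial integer combination of the coordinates is thus a nonconstant polynomial with irrational leading coefficient. Such a polynomial is equidistributed modulo one by Weyl's theorem \cite{Weyl}. Hence every orbit of the return map is equidistributed, and the map and its suspension are uniquely ergodic.
\end{proof}

\section{Inverse problem: a latent density with prescribed moments}
\label{sec:inverse}

Suppose that, given some of the latent variables, the observations at separated times are independent with densities $\rho(t_i,\cdot)$. Their joint density is then $\E\prod_i\rho(t_i,x_i)$. This section constructs a suitable $\rho$ from two streams.

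\begin{proposition}[Finite-dimensional moment representation]
\label{prop:field}
Let Assumption~\ref{ass:main} hold, and let $P=(P_0,P_1)$ be two streams with arbitrary slopes. There are an integer $L\ge1$ and a smooth positive function $\rho(t,x;P)$ on $\R\times\T^m\times\T^{2k}$ such that $\rho$ is $L$-equivariant in $(t,P)$, $\int\rho\,dx=1$, and
\begin{equation}
\label{eq:moments}
\E_P\prod_{i=1}^{\ell}\rho(t_i,x_i;P)=F_\ell(\bt,\bx)
\end{equation}
for all $\ell\le k$, all separated $\bt\in\R^\ell$ and all $\bx\in(\T^m)^\ell$.
\end{proposition}

The proof occupies the next four subsections. The first three use infinitely many independent random variables, and the fourth replaces them by the streams.

\subsection{Overlapping bridges}

Fix $\chi\in C_c^\infty((-1,1))$ with $\chi\ge0$ and $\sum_{j\in\Z}\chi(t-j)=1$. For $|\tau|<1$, the observed marginal of the bridge from $z^-$ at time $-1$ to $z^+$ at time $1$ is
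\[
B_\tau(x;z^-,z^+)=\int_{E'}\frac{p_{1+\tau}\bigl(z^-,(x,x')\bigr)\,p_{1-\tau}\bigl((x,x'),z^+\bigr)}{p_2(z^-,z^+)}\,dx' .
\]
With $(Z_j)_{j\in\Z}$ the stationary process at integer times, put
\begin{equation}
\label{eq:r}
r(t,x)=\sum_{j\in\Z}\chi(t-j)\,B_{t-j}(x;Z_{j-1},Z_{j+1}).
\end{equation}
The support of $\chi$ is compact in $(-1,1)$. Hence there are constants $c_0>0$ and $C_\beta$ such that, for every sequence $(Z_j)$,
\begin{equation}
\label{eq:bounds}
r\ge c_0,\qquad \int r\,dx=1,\qquad |\partial^\beta_{t,x}r|\le C_\beta .
\end{equation}

\begin{lemma}[Bridge identity]
\label{lem:bridge}
For every $\ell$ and all separated $\bt$, we have $\E\prod_{i\le\ell}r(t_i,x_i)=F_\ell(\bt,\bx)$.
\end{lemma}

\begin{proof}
Expand the product, and consider indices $j_i$ with $|t_i-j_i|<1$. Separation gives $j_{i+1}-j_i>2$, so the intervals $[j_i-1,j_i+1]$ are disjoint. The joint density of $Z$ at their endpoints contains the factors $p_2(z_i^-,z_i^+)$, which cancel the denominators of the bridges. Integrating over the endpoints with the Chapman--Kolmogorov equation, and then over $E'$, gives $F_\ell(\bt,\bx)$. The weights $\prod_i\chi(t_i-j_i)$ sum to one.
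\end{proof}

\subsection{Truncation to a trigonometric polynomial}

Choose $\varepsilon\in(0,1)$ with $p_1\ge\varepsilon$, and split $p_1(z,\cdot)$ into $\varepsilon$ times the volume and a nonnegative remainder. This yields a Borel map $\Gamma:E\times\T\to E$ with two properties. For uniform $\xi$, the point $\Gamma(z,\xi)$ has density $p_1(z,\cdot)$. For $\xi\in[0,\varepsilon)$, it does not depend on $z$.

Let $(\xi_i)_{i\in\Z}$ be independent and uniform on $\T$. For $K\ge1$, obtain $Z_j^K$ from a fixed point of $E$ by applying $\Gamma(\cdot,\xi_i)$ for $i=j-K+1,\dots,j$ in turn. If one of these $\xi_i$ lies in $[0,\varepsilon)$, then $Z_j^{K'}=Z_j^K$ for all $K'\ge K$. The limit $Z_j^\infty$ therefore exists almost surely. It is a stationary Markov chain with kernel $p_1$, so we may take it as $(Z_j)$. Moreover,
\begin{equation}
\label{eq:coupling}
\mathbb P\bigl(Z_j^K\ne Z_j^{K'}\bigr)\le(1-\varepsilon)^K,\qquad K\le K'\le\infty .
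\end{equation}

Define $r^K$ by \eqref{eq:r} with $Z^K$ in place of $Z$, so that $r^\infty=r$. For finite $K$, the value $r^K(t,x)$ depends only on the $\xi_i$ with $|i-t|<K+1$. Let $r^{K,J}$ be its Fej\'er mean of degree $J\ge1$ in each $\xi_i$. This is a trigonometric polynomial in those variables, with coefficients smooth in $(t,x)$. The Fej\'er kernel is a probability density, so $r^K$ and $r^{K,J}$ satisfy \eqref{eq:bounds} for every $\xi$. Replacing $t$ by $t+1$ has the same effect on each of these fields as shifting the sequence $\xi$.

For a random field $g$, let $\kappa_\ell[g](\bt,\bx)$ be the joint cumulant of $g(t_1,x_1),\dots,g(t_\ell,x_\ell)$. Joint cumulants are multilinear, add over independent fields, and vanish when their arguments split into two independent groups. The moments of a family of variables and the cumulants of its subfamilies determine each other. For integers $A\ge0$ we use the norms
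\[
\|e\|_A=\max_{|\beta|\le A}\ \sup_{\bt,\bx}\ (1+\diam\bt)^A\,|\partial^\beta e(\bt,\bx)|,\qquad \diam\bt=\max_it_i-\min_it_i .
\]

\begin{lemma}[Convergence of cumulants]
\label{lem:trunc}
Put $e_\ell=\kappa_\ell[r]-\kappa_\ell[r^{K,J}]$. For all $\ell$ and $A$, the norm $\|e_\ell\|_A$ is finite, and
\[
\lim_{K\to\infty}\ \limsup_{J\to\infty}\ \|e_\ell\|_A=0 .
\]
The function $e_\ell$ has mean zero in each $x_i$ and is invariant under $\bt\mapsto\bt+(1,\dots,1)$.
\end{lemma}

\begin{proof}
By \eqref{eq:bounds}, a derivative of a cumulant is a cumulant of uniformly bounded derivatives of the field. It is therefore Lipschitz in the $L^1$ norms of these arguments. From \eqref{eq:coupling},
\begin{equation}
\label{eq:cumdiff}
\bigl|\partial^\beta(\kappa_\ell[r^K]-\kappa_\ell[r^{K'}])\bigr|\le C(1-\varepsilon)^K,\qquad K\le K'\le\infty,
\end{equation}
where $C$ depends on $\ell$ and $\beta$ but not on $K$ or $K'$.

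If $\diam\bt>(\ell-1)(2K+2)$, some gap between the times exceeds $2K+2$. Then $\kappa_\ell[r^K]$ and $\kappa_\ell[r^{K,J}]$ vanish near $\bt$ by independence. Taking $K$ proportional to $\diam\bt$ in \eqref{eq:cumdiff} now gives
\[
|\partial^\beta\kappa_\ell[r^{K'}]|\le Ce^{-c\diam\bt}\qquad\text{uniformly in }K'\le\infty .
\]
Thus all the norms are finite. Also, $|\partial^\beta(\kappa_\ell[r]-\kappa_\ell[r^K])|$ is at most $C\min\{(1-\varepsilon)^K,e^{-c\diam\bt}\}$, so $\|\kappa_\ell[r]-\kappa_\ell[r^K]\|_A\to0$.

Now fix $K$. The family $\{\partial^\beta r^K(t,x):t\in[0,1],\,x\in\T^m\}$ is compact in $L^1$ of a finite-dimensional torus. The Fej\'er operators are contractions that converge strongly to the identity, so they converge uniformly on this family. By shift covariance the convergence is uniform in $t\in\R$. Only bounded values of $\diam\bt$ contribute, and so $\|\kappa_\ell[r^K]-\kappa_\ell[r^{K,J}]\|_A\to0$.

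Finally, both fields have $x$-integral one, and a cumulant of order $\ell\ge2$ with a constant argument is zero. This gives the mean-zero property. The invariance follows from shift covariance.
\end{proof}

\subsection{Exact correction of the cumulants}

The errors $e_1,\dots,e_k$ are removed by adding a small independent field. It is assembled from groups of $\ell$ short pulses. At separated times, each group contributes to the cumulant of order $\ell$ and to no other, so the correction problem is linear in the contributions of the groups.

Choose $\tilde\chi\in C_c^\infty((-1,1))$ with $0\le\tilde\chi\le1$ and $\tilde\chi=1$ on the support of $\chi$. List the real Fourier modes on $(\R/2\Z)\times\T^m$ that are nonconstant in $x$, in order of increasing frequency. Multiply them by $\tilde\chi(\tau)$ to obtain functions $\phi_q(\tau,x)$, $q\ge1$, on $\R\times\T^m$. Each is supported in $|\tau|<1$, is bounded by one, and has mean zero in $x$. The frequency of $\phi_q$ is comparable to $q^{1/(m+1)}$.

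For $2\le\ell\le k$ and integers $0=h_1<h_2<\dots<h_\ell$, a Fourier expansion gives
\[
e_\ell(\boldsymbol h+\boldsymbol\tau,\bx)\prod_{i=1}^\ell\chi(\tau_i)
=\sum_{q_1,\dots,q_\ell}c_\gamma\prod_{i=1}^\ell\phi_{q_i}(\tau_i,x_i),
\qquad \gamma=(\ell;h_2,\dots,h_\ell;q_1,\dots,q_\ell).
\]
Modes that are constant in some $x_i$ are absent by Lemma~\ref{lem:trunc}. Put $|\gamma|=\max(h_\ell,q_1,\dots,q_\ell)$. There are at most $kn^{2k-1}$ indices with $|\gamma|\le n$. Integration by parts gives, for every $A$,
\begin{equation}
\label{eq:decay}
|c_\gamma|\le C_A\,\|e_\ell\|_{(m+1)A}\,|\gamma|^{-A}.
\end{equation}
If $\bt$ is separated, then $\prod_i\chi(t_i-j_i)\neq0$ forces $j_1<\dots<j_\ell$. Writing $j_i=b+h_i$ and using the shift invariance of $e_\ell$, we obtain
\begin{equation}
\label{eq:expansion}
e_\ell(\bt,\bx)=\sum_{\gamma\text{ of order }\ell}\ \sum_{b\in\Z}c_\gamma\prod_{i=1}^\ell\phi_{q_i}(t_i-b-h_i,x_i)
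\qquad\text{for separated }\bt .
\end{equation}

Number the pairs $(\gamma,i)$ with $i<\ell$ injectively by positive integers $n(\gamma,i)\le C|\gamma|^{2k}$. Let $\vartheta_{b,n}$, for $b\in\Z$ and $n\ge1$, be uniform on $\T$, mutually independent, and independent of $\xi$. Set
\[
\sigma_{\gamma,b,i}=2^{1-1/\ell}\cos\bigl(2\pi\vartheta_{b,n(\gamma,i)}\bigr)\quad(i<\ell),\qquad
\sigma_{\gamma,b,\ell}=\sgn(c_\gamma)\,2^{1-1/\ell}\cos\Bigl(2\pi\sum_{i<\ell}\vartheta_{b,n(\gamma,i)}\Bigr).
\]
Any $\ell-1$ of these $\ell$ phases are independent and uniform. Expanding the cosines into exponentials shows that, for nonempty $I\subseteq\{1,\dots,\ell\}$,
\begin{equation}
\label{eq:parity}
\E\prod_{i\in I}\sigma_{\gamma,b,i}=
\begin{cases}\sgn(c_\gamma),& I=\{1,\dots,\ell\},\\ 0,&\text{otherwise.}\end{cases}
\end{equation}
The correction is
\begin{equation}
\label{eq:u}
u(t,x)=e_1(t,x)+\sum_\gamma\sum_{b\in\Z}u_{\gamma,b}(t,x),\qquad
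u_{\gamma,b}(t,x)=|c_\gamma|^{1/\ell}\sum_{i=1}^\ell\sigma_{\gamma,b,i}\,\phi_{q_i}(t-b-h_i,x).
\end{equation}

\begin{lemma}[Cumulant correction]
\label{lem:correct}
Let $A_0=2k^2(m+1)$. For all values of the phases, the series \eqref{eq:u} converges absolutely, $\int u\,dx=0$, and
\[
|u|\le C\sum_{\ell\le k}\|e_\ell\|_{A_0}^{1/\ell},
\]
where $C$ depends only on $k$, $m$ and $\chi$. For all $\ell\le k$, we have $\kappa_\ell[u]=e_\ell$ at separated times.
\end{lemma}

\begin{proof}
For given $t$, $\gamma$ and $i$, at most two values of $b$ contribute. The bound follows from \eqref{eq:decay} with $A=2k^2$, because $\sum_\gamma|\gamma|^{-2k}<\infty$. Every term has mean zero in $x$.

The fields $u_{\gamma,b}$ are independent, so their cumulants add. Evaluate one of them at separated times $t_1<\dots<t_{\ell'}$, and expand its cumulant multilinearly. A term that uses pulse $i_j$ at time $t_j$ is nonzero only if $|t_j-b-h_{i_j}|<1$ for every $j$. Separation then forces $i_1<\dots<i_{\ell'}$. By \eqref{eq:parity}, the cumulant of these distinct variables $\sigma_{\gamma,b,i_j}$ vanishes unless all $\ell$ of them are present, in which case it equals $\sgn(c_\gamma)$. Thus $u_{\gamma,b}$ contributes only at order $\ell$, where it contributes the $(\gamma,b)$ term of \eqref{eq:expansion}. The deterministic term $e_1$ contributes only at order one.
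\end{proof}

By Lemma~\ref{lem:trunc} we may fix $K$, and then $J$, so that $|u|\le c_0/2$. The field
\[
\rho^*=r^{K,J}+u
\]
satisfies $\rho^*\ge c_0/2$ and $\int\rho^*dx=1$ for all values of $(\xi,\vartheta)$. Its two summands are independent, so at separated times it has the same cumulants as $r$ up to order $k$. Subtuples of separated tuples are separated. Hence the moments agree as well, and Lemma~\ref{lem:bridge} gives
\begin{equation}
\label{eq:ideal}
\E\prod_{i=1}^\ell\rho^*(t_i,x_i)=F_\ell(\bt,\bx),\qquad \ell\le k,\quad\bt\text{ separated}.
\end{equation}

\subsection{Reduction to two streams}

We need positive integers $N_1,N_2,\dots$ of polynomial growth such that
\begin{equation}
\label{eq:sidon}
\sum_n\mu_nN_n\ne0\qquad\text{for all integers $\mu_n$ with }0<\sum_n|\mu_n|\le k^2 .
\end{equation}
They can be chosen greedily. Given $N_1,\dots,N_{n-1}$, condition \eqref{eq:sidon} excludes at most $k^2(2n)^{k^2}$ values of $N_n$, so we may take $N_n\le k^2(2n)^{k^2}+1$.

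\begin{proof}[Proof of Proposition~\ref{prop:field}]
Put $H=2K+2$, $L=2H$ and $\Lambda=kJ+1$. Define $\rho(t,x;P)$ by making the following substitution in $\rho^*$:
\begin{equation}
\label{eq:subst}
\xi_{Hb+a}=\Lambda^aP_{b\bmod2}(Hb)\quad(0\le a<H),\qquad
\vartheta_{b,n}=\Lambda^HN_n\,P_0(b).
\end{equation}
Positivity and normalization hold for all phases, so they persist. Replacing $P$ by $S^LP$ shifts the time indices of $\xi$ and $\vartheta$ by $L$, so $\rho$ is $L$-equivariant.

The part of $\rho$ that comes from $r^{K,J}$ is smooth, being locally a finite trigonometric sum. For the correction, let $t$ range over a bounded set. Only indices $|b|\le C+|\gamma|$ contribute, and by \eqref{eq:stream} the value $P_0(b)$ is affine in $\theta$ with coefficients $O((1+|b|)^{k-1})$. The integers $N_{n(\gamma,i)}$ and the frequencies of the $\phi_{q_i}$ also grow polynomially in $|\gamma|$. Each derivative in $(t,x,P)$ therefore costs a fixed power of $|\gamma|$. By \eqref{eq:decay}, the amplitudes $|c_\gamma|^{1/\ell}$ decay faster than every power. Hence $\rho$ is smooth.

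It remains to compare moments. The value $\rho^*(t,x)$ is an absolutely convergent combination of characters $e^{2\pi\mathrm{i}\lambda}$, with linear forms $\lambda$ of two types:
\begin{enumerate}
\item[(I)] $\lambda=\sum_{|i-t|<K+1}\lambda_i\xi_i$, with $|\lambda_i|\le J$;
\item[(II)] $\pm\lambda$ is a sum of at most $k-1$ variables $\vartheta_{b,n}$ with a common $b$.
\end{enumerate}
A form of type (I) involves at most $H$ consecutive indices, so it meets at most two consecutive blocks $\{Hb,\dots,Hb+H-1\}$. After the substitution, a form of either type thus involves at most one value of each stream.

A moment of order at most $k$ is an absolutely convergent combination of expectations of characters whose forms are sums of at most $k$ such forms. Write such a sum as
\[
\sum_i\lambda_i\xi_i+\sum_{b,n}\mu_{b,n}\vartheta_{b,n},\qquad |\lambda_i|\le kJ<\Lambda,\qquad \sum_{b,n}|\mu_{b,n}|\le k^2 .
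\]
With independent phases, its character has expectation one if all coefficients vanish, and zero otherwise. After the substitution it involves at most $k$ values of each stream, and these are independent and uniform by Lemma~\ref{lem:streams}(i). The coefficient of a value $P_j(c)$ is
\[
\sum_{a=0}^{H-1}\lambda_{c+a}\Lambda^a+\Lambda^H\sum_n\mu_{c,n}N_n .
\]
Here the first sum is present only if $c=Hb$ with $b\equiv j\pmod 2$, and the second only if $j=0$. If this coefficient is zero, the lowest nonzero $\lambda_{c+a}$ in it would be divisible by $\Lambda$, which is impossible. So these $\lambda_{c+a}$ vanish, and then the $\mu_{c,n}$ vanish by \eqref{eq:sidon}.

The character therefore has the same expectation before and after the substitution. Equation \eqref{eq:moments} now follows from \eqref{eq:ideal}.
\end{proof}

\section{Construction of the vector field}
\label{sec:field}

Let $Y$ be the manifold \eqref{eq:Y}, with $M\ge2$ streams and the integer $L$ of Proposition~\ref{prop:field}. We regard $\rho$, built from the first two streams, as a smooth function $\rho(y,x)$ on $Y\times\T^m$.

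\begin{lemma}[Observed and latent coordinates]
\label{lem:coords}
There is a diffeomorphism of $\T^m\times Y$ of the form
\[
\mathcal H(v,y)=\bigl(x,\Theta_x(y)\bigr),\qquad x=\Psi_y(v),
\]
such that each $\Psi_y$ carries $dv$ to $\rho(y,x)\,dx$, and $\mathcal H$ carries $dv\otimes\nu_Y$ to $\bar f\,dx\otimes\nu_Y$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:moser} on $\T^m$, with parameter $y$, provides $\Psi_y$. The pair $(\Psi_y(v),y)$ then has law $\rho(y,x)\,dx\,\nu_Y(dy)$. Its $x$-marginal is $\bar f$, by \eqref{eq:moments} with $\ell=1$. Given $x$, the variable $y$ has the smooth positive density $\rho(y,x)/\bar f(x)$. Lemma~\ref{lem:moser} on $Y$, with parameter $x$, provides a diffeomorphism $\Theta_x$ that carries this density to $\nu_Y$.
\end{proof}

\subsection{The transition semigroup}

\begin{theorem}[Smooth finite-dimensional dilation]
\label{thm:semigroup}
Let Assumption~\ref{ass:main} hold with a fully observed process, and let $\delta>0$. There are a closed five-dimensional manifold $Y$, a probability measure $\nu$ on $\R^m\times Y$ with smooth positive density, and a smooth complete autonomous vector field $\bR$ on $\T^m\times(\R^m\times Y)$, with the following properties.
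\begin{enumerate}
\item[(i)] The flow preserves $\bar f\,dx\otimes\nu$.
\item[(ii)] If $x(0)=x_0$ is any point of $\T^m$ and the latent variables start with law $\nu$, then $x(t)$ has density $p_t(x_0,\cdot)$ for every $t\ge\delta$.
\end{enumerate}
Consequently, for any initial law $\mu_0$ of $x$, the observed marginal of $(\Phi_t)_\#(\mu_0\otimes\nu)$ has density $\int p_t(x_0,\cdot)\,\mu_0(dx_0)$ for all $t\ge\delta$.
\end{theorem}

\begin{proof}
Take $\delta=4$, $k=2$ and $M=2$, so that $\dim Y=5$. Let $w$ be a smooth positive probability density on $\R^m$ whose Fourier transform $\hat w$ is supported in the open unit ball. For example, normalize the convolution of $|\hat g|^2$ with a Gaussian, where $g\ne0$ is smooth and supported in the open ball of radius $1/2$. Put $\nu=w(a)\,da\otimes\nu_Y$. The flow
\[
(v,a,y)\mapsto(v+ta,\ a,\ \Phi^0_ty)
\]
preserves $dv\otimes\nu$. Let $\Phi_t$ be its conjugate by $\mathcal H$, acting trivially on $a$, and let $\bR$ be its generator. Part (i) follows from Lemma~\ref{lem:coords}.

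For $n,n'\in\Z^m$ and $t\ge1$, the expectation of $e^{-2\pi\mathrm{i}(n\cdot v+n'\cdot(v+ta))}$ equals $\mathbf 1_{n+n'=0}\,\hat w(tn')$. This vanishes unless $n=n'=0$, so $v$ and $v+ta$ are independent and uniform. Given $y=[s,P]$, the observations
\[
x(0)=\Psi_y(v),\qquad x(t)=\Psi_{\Phi^0_ty}(v+ta)
\]
are therefore independent, with densities $\rho(s,\cdot\,;P)$ and $\rho(s+t,\cdot\,;P)$. Average over $P$ using \eqref{eq:moments}. For $t\ge4$ and every $s$, the pair $(x(0),x(t))$ has density $\bar f(x_0)p_t(x_0,x)$.

In the new coordinates, the initial latent variables have law $\nu$ and are independent of $x(0)$. Hence, for continuous $\varphi$ on $\T^m$,
\[
\int\varphi\bigl(x(t;x_0,\cdot)\bigr)\,d\nu=\int\varphi(x)\,p_t(x_0,x)\,dx
\]
for almost every $x_0$. Both sides are continuous in $x_0$, which proves (ii).
\end{proof}

\subsection{A smooth sampler on a compact space}

For general $k$, the uniform motion $v+ta$ is replaced by a smooth path whose values at $k$ separated times are independent and uniform. Interpolating smoothly between values of a stream requires real-valued lifts. A smooth real function on a torus has critical points, and these create singularities in its distribution. In three dimensions the singularities can be made to cancel modulo one.

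\begin{lemma}[A smooth uniform lift]
\label{lem:lift}
There is a smooth function $\psi:\T^3\to\R$ such that $\psi(\eta)\bmod1$ is uniform on $\T$ when $\eta$ is uniform on $\T^3$.
\end{lemma}

\begin{proof}
The Morse function $\psi_0(\eta)=\frac12\bigl(3+\sum_{i=1}^3\cos2\pi\eta_i\bigr)$ has $\binom3j$ critical points of index $j$, for $j=0,\dots,3$, and its value at each of them is $j$. Choose Morse coordinates $\zeta\in\R^3$ near each critical point. Choose a smooth positive probability density $\Omega$ on $\T^3$ that equals $c\binom3j^{-1}d\zeta$ near every critical point of index $j$, with a common constant $c>0$.

A smooth density with compact support in the set of regular points has a smooth image under $\psi_0$. The singular part of the image of $\Omega$ can therefore be computed in the Morse charts, with any convenient cutoffs. Let $v$ denote the offset from the critical value, and put $v_\pm=\max(\pm v,0)$.

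For index $0$, the image of $d\zeta$ under $|\zeta|^2$ has density $2\pi\sqrt{v_+}$. For index $1$, the form is $\zeta_1^2+\zeta_2^2-\zeta_3^2$. Use a cutoff $g_1(\zeta_1^2+\zeta_2^2)\,g_2(\zeta_3)$, where $g_1=1$ on $[0,2\epsilon^2]$, and $g_2$ is supported in $[-\epsilon,\epsilon]$ and equals one near zero. For small $|v|$, the image density is
\[
\pi\int_{v+\zeta_3^2>0}g_2(\zeta_3)\,d\zeta_3=\pi\int g_2-2\pi\sqrt{v_-} .
\]
Changing the sign of the form gives the singular parts $-2\pi\sqrt{v_+}$ for index $2$ and $2\pi\sqrt{v_-}$ for index $3$.

All critical values coincide modulo one, and each index has total weight $c$. The four singular parts sum to zero, so $\psi_0\bmod1$ has a smooth density $g$ under $\Omega$. The smooth function $G(v)=\int_0^vg$ satisfies $G(v+1)=G(v)+1$, and $G\circ\psi_0\bmod1$ is uniform under $\Omega$. To obtain $\psi$, precompose with a diffeomorphism from Lemma~\ref{lem:moser} that carries the uniform law to $\Omega$.
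\end{proof}

\begin{lemma}[Smooth $k$-wise independent sampler]
\label{lem:sampler}
Let $Q$ consist of $3(m+1)$ streams with arbitrary slopes. There is a smooth $1$-equivariant function $W(t;Q)\in\R^m$ such that $W(t_1),\dots,W(t_k)$ are independent and uniform modulo $\Z^m$ for all separated times.
\end{lemma}

\begin{proof}
Group the streams into $\T^3$-valued sequences $Q_0,\dots,Q_m$. The coordinates of $W$ are refreshed one at a time, and $Q_0$ takes over during each change. Put $\tau_i=i/(m+1)$ and $\epsilon=1/(4m+4)$. For $1\le i\le m$, choose
\begin{align*}
g_i&\in C_c^\infty\bigl((\tau_i,\tau_i+1)\bigr), & g_i&=1\ \text{ on }[\tau_i+\epsilon,\tau_i+1-\epsilon],\\
\tilde g_i&\in C_c^\infty\bigl((\tau_i-2\epsilon,\tau_i+2\epsilon)\bigr), & \tilde g_i&=1\ \text{ on }[\tau_i-\epsilon,\tau_i+\epsilon].
\end{align*}
The supports of the $\tilde g_i$ are disjoint subsets of $(0,1)$. Define
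\[
W_i(t;Q)=\sum_{b\in\Z}\Bigl[g_i(t-b)\,\psi\bigl(Q_i(b)\bigr)+\tilde g_i(t-b)\,\psi\bigl(Q_0(b)\bigr)\Bigr].
\]
This function is smooth and $1$-equivariant. At time $t$ it depends only on $Q_0(\lfloor t\rfloor)$ and the values $Q_i(\lfloor t-\tau_i\rfloor)$. Separated times use distinct values of every sequence, so independence follows from Lemma~\ref{lem:streams}(i).

For uniformity, suppose first that $t$ is at distance at least $\epsilon$ from every set $\tau_i+\Z$. Then each $\psi(Q_i)$, $i\ge1$, enters $W_i$ with coefficient one. Conditionally on $Q_0$, the vector $W(t)$ is uniform by Lemma~\ref{lem:lift}. Otherwise $t$ is within $\epsilon$ of exactly one set $\tau_i+\Z$. Then $\psi(Q_0)$ enters $W_i$ with coefficient one, while $W_j=\psi(Q_j)$ for $j\ne i$. Conditionally on $Q_i$, the vector $W(t)$ is again uniform.
\end{proof}

\subsection{Joint laws at $k$ times}

\begin{theorem}[Exact $k$-time laws without chaos]
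\label{thm:ktime}
Let Assumption~\ref{ass:main} hold, and let $k\ge2$ and $\delta>0$. There are a closed connected manifold $Y$ of dimension $k(3m+5)+1$, a probability measure $\nu$ on $Y$ with smooth positive density, and a smooth autonomous vector field $\bR$ on $\T^m\times Y$, with the following properties.
\begin{enumerate}
\item[(i)] The flow preserves $\bar f\,dx\otimes\nu$. Under this law, $(x(t_1),\dots,x(t_k))$ has density $F_k(\bt,\cdot)$ for all $\delta$-separated $\bt\in\R^k$.
\item[(ii)] Suppose that the process is fully observed and that $0<t_1<\dots<t_{k-1}$ are $\delta$-separated, the time $0$ included. If $x(0)=x_0$ is any point and $y(0)\sim\nu$, then $(x(t_1),\dots,x(t_{k-1}))$ has the law of $(X_{t_1},\dots,X_{t_{k-1}})$ started from $x_0$.
\item[(iii)] The flow is uniquely ergodic. For every initial state, every $\delta$-separated $\bt$ and every continuous $\varphi$,
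\[
\lim_{T\to\infty}\frac1T\int_0^T\varphi\bigl(x(s+t_1),\dots,x(s+t_k)\bigr)\,ds=\int\varphi(\bx)\,F_k(\bt,\bx)\,d\bx .
\]
\item[(iv)] $\|D\Phi_t\|\le C(1+|t|)^{k-1}$ for all $t\in\R$. In particular, all Lyapunov exponents and the topological entropy are zero.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\delta=4$ and $M=3m+5$. Use two streams $P$ for $\rho$ and the other $3(m+1)$ streams $Q$ for $W$. Both functions descend to $Y$. Choose the slopes and $\omega'$ as in Lemma~\ref{lem:streams}(iii), and put $\nu=\nu_Y$.

Let $\Phi_t$ be the conjugate of the flow $(v,y)\mapsto(v+t\omega',\Phi^0_ty)$ by the diffeomorphism
\[
(v,y)\mapsto\mathcal H\bigl(v+W(y),\,y\bigr).
\]
Translation by $W(y)$ preserves $dv\otimes\nu$, so $\Phi_t$ preserves $\bar f\,dx\otimes\nu$ by Lemma~\ref{lem:coords}. For $y=[s,P,Q]$, the observed coordinate is
\[
x(t)=\Psi_{\Phi^0_ty}\bigl(v+t\omega'+W(s+t;Q)\bigr).
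\]
The construction in Lemma~\ref{lem:moser} makes $\Psi_{\Phi^0_ty}$ a function of the density $\rho(s+t,\cdot\,;P)$ alone, so it does not depend on $Q$.

Condition on $(v,s,P)$. By Lemma~\ref{lem:sampler}, the arguments of $\Psi$ at separated times are independent and uniform. The $x(t_i)$ are thus conditionally independent, with densities $\rho(s+t_i,\cdot\,;P)$. Averaging over $P$ with \eqref{eq:moments}, and using the stationarity of $F_k$, proves (i).

Part (ii) follows from (i) by conditioning on $x(0)$ and using continuity in $x_0$, as in Theorem~\ref{thm:semigroup}. Unique ergodicity and the derivative bound follow from Lemma~\ref{lem:streams}, since a smooth conjugacy between compact manifolds preserves both. Under unique ergodicity, the time average of a continuous function converges along every orbit to its mean, which gives (iii). The derivative bound shows that a number of initial points polynomial in $T$ suffices to approximate all orbits up to time $T$ within a fixed error. The topological entropy is therefore zero.
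\end{proof}

\begin{remark}[Euclidean latent variables]
The manifold $Y$ of Theorem~\ref{thm:ktime} is parallelizable, because $\det DS=1$. With $n=\dim Y$, it therefore embeds in $\R^{2n+1}$ with trivial normal bundle. Extend $\bR$ to a tubular neighborhood, keeping the normal coordinates constant. Multiply $\nu$ by a small bump density in those coordinates, and cut off the field outside the support of that density. Parts (i) and (ii) then hold for a smooth, globally Lipschitz system that is periodic in $x$ and has latent space $\R^{2n+1}$.
\end{remark}

\section{Dimension, resolution, and sensitivity}
\label{sec:sharp}

The constructions have three costs: a latent dimension that grows with $km$, a positive resolution $\delta$, and polynomial growth of perturbations. Each is unavoidable.

\begin{proposition}[Lower bounds]
\label{prop:lower}
Let Assumption~\ref{ass:main} hold. Consider a complete $C^1$ vector field on $\T^m\times\mathcal Y$, where $\mathcal Y$ is a manifold of dimension $d_y$, with an arbitrary initial law.
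\begin{enumerate}
\item[(i)] If $(x(t_1),\dots,x(t_k))$ has a density for one choice of times, then $d_y\ge(k-1)m$. The same holds if $x(0)$ is deterministic and $(x(t_1),\dots,x(t_{k-1}))$ has a density.
\item[(ii)] If $X$ is a fully observed elliptic diffusion with smooth coefficients and $x(0)=X_0=x_0$, then the laws of $x(t)$ and $X_t$ differ for all sufficiently small $t>0$.
\item[(iii)] Suppose that $\mathcal Y$ is closed, that the initial law is invariant, and that $(x(0),x(t))$ has the stationary two-time law of $X$ for all $t\ge\delta$. Then, for some $c>0$ and all large $T$,
\[
D_T:=\sup_{0\le t\le T}\|D\Phi_t\|\ge cT^{1/(m+d_y)} .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
The observations in (i) are a $C^1$ function of $m+d_y$ variables, or of $d_y$ variables if $x(0)$ is fixed. The image of a $C^1$ map into a manifold of larger dimension is a null set. This proves (i).

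For (ii), every trajectory is differentiable at $t=0$, so $\dist(x(t),x_0)/\sqrt t\to0$ almost surely. In contrast, $\dist(X_t,x_0)/\sqrt t$ converges in law to the length of a nondegenerate Gaussian vector.

For (iii), take a smooth $\varphi$ on $\T^m$ with mean zero and variance one under $\bar f$. Correlations of $\varphi(X_t)$ decay exponentially because $p_1\ge\varepsilon$. For a large fixed $\tau\ge\delta$, the Gram matrix of the functions $\varphi_j=\varphi(x(j\tau))$, $1\le j\le n=\lfloor T/\tau\rfloor$, therefore has norm at most $2$. These functions of the initial state have Lipschitz constants at most $CD_T$. Partition the state space into at most $CD_T^{m+d_y}$ cells, on each of which every $\varphi_j$ varies by at most $1/2$. Let $\Pi$ be the orthogonal projection onto the functions that are constant on cells. Then
\[
\tfrac34n\le\sum_{j=1}^n\|\Pi\varphi_j\|_{L^2}^2\le2\operatorname{rank}\Pi\le CD_T^{m+d_y}. \qedhere
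\]
\end{proof}

Table~\ref{tab:dims} compares the bounds. For the semigroup, the minimal latent dimension is determined up to an additive constant. For $k$-time laws, it is determined up to an absolute factor.

\begin{table}[h]
\centering
\begin{tabular}{llcc}
\hline
statistics reproduced & latent space & necessary $d_y$ & sufficient $d_y$\\
\hline
semigroup, $t\ge\delta$ & noncompact & $m$ & $m+5$\\
semigroup, $t\ge\delta$ & compact & $m$ & $6m+11$\\
$\delta$-separated $k$-time laws & compact & $(k-1)m$ & $k(3m+5)+1$\\
\hline
\end{tabular}
\caption{Latent dimension of an exact smooth autonomous model under Assumption~\ref{ass:main}. The first two rows concern fully observed processes.}
\label{tab:dims}
\end{table}

\begin{remark}[What the data cannot determine]
Consider experiments on a fully observed process that prepare $x(0)$ with any distribution and then read each realization at $k-1$ prescribed later times, with all gaps at least $\delta$. By Theorem~\ref{thm:ktime}(ii), the Markov process and the deterministic model give identically distributed data in every such experiment. No number of realizations or initial distributions separates them. In particular, two-time statistics at lags of at least $\delta$ cannot establish the presence of noise or of chaos. This is an exact counterpart, for statistics of bounded order, of the numerical observation in \cite{DCB} that a nonchaotic model can pass tests for microscopic chaos in Brownian motion. Conversely, by Proposition~\ref{prop:lower}(i), a model with $d_y$ latent variables fails to match the $k$-time laws once $(k-1)m>d_y$.
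\end{remark}

\begin{remark}[Growth of the gradient variance]
Let $\bR(\cdot\,;\boldsymbol\alpha)$ be any smooth family that equals the field of Theorem~\ref{thm:ktime} at $\boldsymbol\alpha^\star$, and take a smooth positive initial density. The backward sensitivity of \cite{WJ} is
\[
S_{\boldsymbol\alpha}(t)=-\int_t^TD\Phi_{t-s}\,\partial_{\boldsymbol\alpha}\bR\,ds,
\]
which is $O(T^k)$ at $\boldsymbol\alpha^\star$. Their Eulerian score $G$ is a bounded linear function of $S_{\boldsymbol\alpha}(0)$ plus the time integral of a bounded affine function of $S_{\boldsymbol\alpha}(t)$. Hence $G=O(T^{k+1})$. For bounded test functions, they bound the variance of the crossed gradient estimator with $N$ characteristics by a constant times $\E\|G\|^2/N$. At $\boldsymbol\alpha^\star$ this is $O(T^{2k+2}/N)$. Exponential growth of the variance is therefore not forced by the diffusive character of the data.
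\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The premise that a diffusion is the projection of a reversible finite-dimensional flow holds exactly on the torus, for statistics of any fixed order at any fixed positive time resolution. The transition semigroup on $\T^m$ requires between $m$ and $m+5$ latent variables. Joint laws at $k$ separated times require a number of order $km$, and a uniquely ergodic flow of zero entropy attains this order. Neither the restriction to finite order nor, for elliptic diffusions, the restriction to positive resolution can be dropped.

The results are existence theorems. The vector field and the constant in the derivative bound depend on the process, on $k$ and on $\delta$, and no claim is made that a training algorithm finds the field. Only positions on the torus are reproduced, not winding numbers. The corresponding statements for diffusions on $\R^m$ or on general closed manifolds remain open, as does the exact minimal latent dimension.

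\end{document}
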